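# Convolution Estimates for Dynamic String Averaging Projection Methods in the Presence of Arbitrary Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly an infinite product of operators forgets the errors made in computing it. A theorem of Bargetz, Reich and Zalas bounds the effect of the errors by the tail of their series. We give conditions under which this tail can be replaced by the convolution of the errors with a decaying rate. For dynamic string averaging projection methods, we obtain such a bound for the distance from each iterate to the constraint sets, assuming neither summable errors nor regularity of the sets. For strings of length at most $m$, weights at least $\omega$ and an $s$-intermittent control, the kernel is $k^{-\gamma}$, where $1/\gamma=5m\sqrt{s(s-1+1/\omega)}$. This exponent is optimal up to an absolute factor, jointly in the three parameters. For periodic controls the optimal kernel is $k^{-1/2}$. The results also apply to superiorization.

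## 1 Introduction

Let $T_0,T_1,\ldots$ be nonexpansive operators on a Hilbert space $\mathcal H$. A common fixed point of these operators is usually sought by the iteration $x^{k+1}=T_kx^k$. In practice one computes an *inexact orbit*, that is, a sequence with

$$\|x^{k+1}-T_kx^k\|\le e_k,\qquad k=0,1,2,\ldots. \tag{1.1}$$

The errors may be numerical. They may also be deliberate, as in the *superiorization methodology*, where $x^{k+1}=T_k(x^k-\beta_kv^k)$ and the vectors $v^k$ steer the iterates towards smaller values of an objective function.

Butnariu, Reich and Zaslavski [6] proved that summable errors do not destroy convergence. Bargetz, Reich and Zalas made this quantitative. We write $T_{k,i}:=T_{k-1}\cdots T_i$ and $T_{i,i}:=\mathrm{Id}$.

**Theorem 1** ([1, Theorem 11]). *Let $C\subseteq\bigcap_k\operatorname{Fix}T_k$ be nonempty, closed and convex, and let (1.1) hold with $\sum_ke_k<\infty$. Suppose that $T_{k,i}x^i\to x_i^\infty\in C$ for each $i$. Then $x^k\to x^\infty\in C$ and, for $k>i$,*

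$$\|x^k-x^\infty\|\le\|T_{k,i}x^i-x_i^\infty\|+2\sum_{j=i}^\infty e_j. \tag{1.2}$$

An analogous statement holds for weak convergence. The principal application in [1] is to the *dynamic string averaging projection method* [8, 9]. Given closed and convex sets $C_i$, $i\in I=\{1,\ldots,M\}$, with $C:=\bigcap_iC_i\ne\emptyset$, this method uses the operators

$$T_k:=\sum_{n=1}^{N_k}\omega_n^k\prod_{j\in J_n^k}P_{C_j}. \tag{1.3}$$

The strings $J_n^k$ have length at most $m$, the weights are at least $\omega$, and every index occurs in any $s$ consecutive steps. Progress is measured by the computable quantity

$$f(x):=\max_{i\in I}d(x,C_i).$$

For boundedly linearly regular families and summable errors, [1, Theorem 19] gives $f(x^k)\le cq^{k-i}+2\sum_{j\ge i}e_j$ with $q<1$.

In these estimates, every error made after step $i$ is charged in full, however old it is. As a result, errors $e_k=q^k$ lead only to the rate $q^{k/2}$, and nonsummable errors lead to no bound at all. Moreover, no explicit rate is obtained without regularity.

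Our main result, Theorem 10, removes both assumptions. For all families and all errors,

$$f(x^k)\le K\left(\frac{d(x^0,C)}{(k+1)^\gamma}+\sum_{j=0}^{k-1}\frac{e_j}{(k-j)^\gamma}\right),\qquad \gamma=\frac1{5\Lambda},\qquad\Lambda:=m\sqrt{s\left(s-1+\tfrac1\omega\right)}, \tag{1.4}$$

where $K$ is explicit and depends only on $m$, $s$ and $\omega$. Thus each error is forgotten at the same rate as the initial distance. For periodic controls (1.4) holds with $\gamma=1/2$, and under linear regularity the kernel is geometric.

In particular, errors $e_k=o(k^{\gamma-1})$ still give $f(x^k)\to0$. Theorem 15 shows that errors of size $k^{c_0/\Lambda-1}$, with $c_0$ an absolute constant, can make $f(x^k)$ unbounded. This determines the best exponent for general controls up to an absolute factor; we do not find its exact value. Without regularity, one cannot replace $f(x^k)$ in (1.4) by the distance to a limit, since even exact alternating projections may fail to converge in norm [13].

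Several related results are known. Rates for exact dynamic methods under Hölder or linear regularity appear in [3, 7], and recent results on the perturbation resilience of string averaging appear in [2, 17]. For exact cyclic projections without regularity, Reich and Zalas [18] proved $f(x^k)=o(k^{-1/2})$ for subspaces and $f(x^k)=o(k^{-1/4})$ for convex sets; see also [11]. For a single operator, Liang, Fadili and Peyré [16] treated geometric errors under metric subregularity.

The closest predecessor of (1.4) is due to Bravo, Cominetti and Pavez-Signé [4, Theorem 1.1]. They bound the residual $\|x^k-Tx^k\|$ of the inexact Krasnosel'skiĭ–Mann iteration by a convolution with a kernel of order $k^{-1/2}$. Combined with [1, Lemma 8], this gives at best $f(x^k)=O(k^{-1/4})$ for static methods, and it does not cover general dynamic controls. A convolution bound for a different algorithm, the dual Halpern iteration, is given in [15]. We know of no published rate for the iterates of perturbed dynamic string averaging methods without regularity.

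Section 2 fixes the notation. Section 3 contains the inequalities for string averaging operators that we need. In Section 4 we prove two general perturbation theorems. The first contains (1.2) as the case of a constant kernel, and the second does not require nonexpansivity. In Section 5 we combine these results and prove their sharpness.

## 2 Preliminaries

All Hilbert spaces are real. The metric projection $P_D$ onto a nonempty, closed and convex set $D$ satisfies, for all $x,y\in\mathcal H$ and $z\in D$,

$$\langle x-P_Dx,z-P_Dx\rangle\le0, \tag{2.1}$$

$$\|P_Dx-P_Dy\|^2\le\|x-y\|^2-\|(x-P_Dx)-(y-P_Dy)\|^2. \tag{2.2}$$

The function $f$ is convex and $1$-Lipschitz, and $f\le d(\cdot,C)$. If the $C_i$ are subspaces, then $f$ is a seminorm. The family is *$\kappa$-linearly regular over $S$* if $d(x,C)\le\kappa f(x)$ for all $x\in S$. We may always take $\kappa>1$, and we omit $S$ when $S=\mathcal H$.

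We shall use Hardy's inequality [12, Theorem 326]: for nonnegative numbers $b_1,\ldots,b_N$,

$$\sum_{j=1}^N\Big(\frac1j\sum_{t=1}^jb_t\Big)^2\le4\sum_{t=1}^Nb_t^2. \tag{2.3}$$

**Lemma 2.** *If the $T_k$ are nonexpansive and (1.1) holds, then for all $y\in\mathcal H$ and $k\ge i$,*

$$\|x^k-T_{k,i}y\|\le\|x^i-y\|+\sum_{j=i}^{k-1}e_j.$$

**Proof.** This follows by induction from $\|x^{k+1}-T_{k+1,i}y\|\le e_k+\|x^k-T_{k,i}y\|$. ∎

**Definition 3.** A *string* is a finite sequence in $I$, with repetitions allowed. Let $m,s\ge1$ be integers and let $\omega\in(0,1]$. A *control*, that is, a choice of strings and weights in (1.3), is *admissible* if

- every string has length at most $m$;
- $\omega_n^k\ge\omega$ and $\sum_n\omega_n^k=1$;
- every $i\in I$ occurs in a string of at least one of any $s$ consecutive operators.

An admissible control is *periodic* if $T_{k+s}=T_k$ for all $k$. Throughout the paper,

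$$\lambda:=\sqrt{ms},\qquad\mu:=\sqrt{m(s-1+1/\omega)},\qquad\Lambda=\lambda\mu.$$

Note that $\Lambda\ge s$. Static methods are periodic with $s=1$.

## 3 String averaging projection methods

We begin with a refinement of [1, Lemma 8]. Its point is that the comparison point $y$ need not belong to $C$.

**Lemma 4.** *Let the control be admissible and let $U:=T_{k+s,k}$ for some $k$. There are a Hilbert space $\mathcal K$, a mapping $R\colon\mathcal H\to\mathcal K$ which vanishes on $C$, and a linear operator $B$ on $\mathcal K$ with $\|B\|\le2ms$, such that for all $x,y\in\mathcal H$:*

(i) $\|Ux-Uy\|^2\le\|x-y\|^2-\|Rx-Ry\|^2$;

(ii) $f(x)\le\mu\|Rx\|$;

(iii) $\|Ux-y\|^2\le\|x-y\|^2-\|Rx\|^2+2\lambda\|Rx\|f(y)$;

(iv) $\langle x-Ux,Uy-Ux\rangle\le\langle Rx,B(Ry-Rx)\rangle$.

**Proof.** Label the projections occurring in $U$ by triples $\alpha=(t,n,l)$, where $k\le t<k+s$ and $l$ is a position in the string $J_n^t$. Put $t(\alpha):=t$ and $w_\alpha:=\omega_n^t$. Write $\beta\preceq\alpha$ if $\beta=(t,n,l')$ with $l'\le l$. The numbers $w_\alpha$ belonging to one step sum to at most $m$.

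In the computation of $Ux$, let $Q_\alpha x$ be the output of projection $\alpha$, and let $R_\alpha x$ be its input minus its output. Let $\mathcal K$ consist of the families $r=(r_\alpha)$ in $\mathcal H$, with $\|r\|^2:=\sum_\alpha w_\alpha\|r_\alpha\|^2$, and put $Rx:=(R_\alpha x)$. Then

$$x-Ux=\sum_\alpha w_\alpha R_\alpha x,\qquad x-Q_\alpha x=\sum_{t(\beta)<t(\alpha)}w_\beta R_\beta x+\sum_{\beta\preceq\alpha}R_\beta x. \tag{3.1}$$

To obtain (i), apply (2.2) along each string, use the convexity of $\|\cdot\|^2$ at each averaging, and sum over $t$.

For (ii), fix $i\in I$ and choose $\alpha$ which projects onto $C_i$. The two sums in the second formula of (3.1) run over disjoint index sets. The Cauchy–Schwarz inequality therefore gives

$$d(x,C_i)^2\le\|x-Q_\alpha x\|^2\le\big(m(s-1)+m/\omega\big)\|Rx\|^2.$$

For (iii), let $p=P_{C_i}p'$ and $r=p'-p$. By (2.1), $\langle r,y-p\rangle\le\langle r,y-P_{C_i}y\rangle\le\|r\|f(y)$. Hence

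$$\|p-y\|^2=\|p'-y\|^2-\|r\|^2+2\langle r,y-p\rangle\le\|p'-y\|^2-\|r\|^2+2\|r\|f(y).$$

Now sum as in (i) and use $\sum_\alpha w_\alpha\|R_\alpha x\|\le\lambda\|Rx\|$.

For (iv), define

$$(Br)_\alpha:=\sum_{\beta\preceq\alpha}r_\beta-\sum_{t(\beta)\ge t(\alpha)}w_\beta r_\beta.$$

By the Cauchy–Schwarz inequality, the two sums define operators of norm at most $m$ and $ms$, respectively. By (3.1), $Ux-Q_\alpha x=(BRx)_\alpha$, and so

$$Uy-Ux=\big(B(Ry-Rx)\big)_\alpha+Q_\alpha y-Q_\alpha x.$$

Take the inner product with $w_\alpha R_\alpha x$ and sum over $\alpha$. Since $\langle R_\alpha x,Q_\alpha y-Q_\alpha x\rangle\le0$ by (2.1), statement (iv) follows. ∎

The next lemma is needed only for periodic controls. Its form is modelled on the regularizing estimate of Brezis [5] for subgradient flows, although $\mathrm{Id}-U$ need not be a gradient.

**Lemma 5.** *Let $U$ be as in Lemma 4 and put $g(x):=\|x-Ux\|$. Then for all $x,y\in\mathcal H$ and $n\ge0$,*

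$$g(U^nx)\le g(y)+\frac{96ms}{n+1}\|x-y\|.$$

**Proof.** Put $x_j:=U^jx$, $g_j:=g(x_j)$, $r_j:=Rx_j$ and $b:=2ms$. By Lemma 4(i), we have $\|r_j-r_{j-1}\|^2\le g_{j-1}^2-g_j^2$. In particular, $\{g_j\}$ is nonincreasing.

Let $h\ge1$. Add the inequalities of Lemma 4(iv) for the pairs $(x_j,x_{j-1})$, $1\le j\le h$, and for the pair $(x_0,x_h)$. Since $\|x_{h+1}-x_1\|\le\|x_h-x_0\|$, we get

$$\begin{aligned}\sum_{j=1}^hg_j^2-g_0\|x_h-x_0\|&\le\sum_{j=1}^h\langle r_j-r_0,B(r_{j-1}-r_j)\rangle\\&\le b\Big(\sum_{j=1}^h\|r_j-r_{j-1}\|\Big)^2\le bh(g_0^2-g_h^2).\end{aligned}$$

Thus $(1+b)g_h^2\le g_0\,(bg_0+\|x_h-x_0\|/h)$. With $\tau:=1/(2+2b)$, the arithmetic–geometric mean inequality yields

$$g_h\le(1-\tau)g_0+\tau\|x_h-x_0\|/h. \tag{3.2}$$

Put $D:=\|x-y\|$ and $\Delta_j:=g_j-g(y)$. We have $\Delta_j\le\Delta_0\le2D$ and

$$\|x_{j+h}-x_j\|\le\|x_h-x_0\|\le2D+hg(y).$$

Applying (3.2) with $x_j$ in place of $x$, we find that

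$$\Delta_{j+h}\le(1-\tau)\Delta_j+2\tau D/h.$$

We claim that $\Delta_n\le AD/(n+1)$, where $A:=16/\tau\le96ms$. This is clear if $n+1\le8/\tau$. Otherwise take $h:=\lfloor\tau(n+1)/2\rfloor\ge\tau(n+1)/4$ and $j:=n-h$. By induction,

$$\Delta_n\le\frac D{n+1}\Big(A\,\frac{1-\tau}{1-\tau/2}+8\Big)\le\frac D{n+1}\big(A(1-\tau/2)+8\big)=\frac{AD}{n+1}.\qquad∎$$

## 4 Perturbation resilience

In this section the operators are not assumed to be of the form (1.3). It is convenient to treat the initial distance as an error made at step $-1$.

The first theorem compares the inexact orbit with exact orbits started at dyadic distances from the final step. This device is familiar from pointwise potential estimates for nonlinear partial differential equations [10].

**Theorem 6** (Perturbation resilience). *Let the $T_j$ be nonexpansive, let $k\ge0$, and let $\varphi_0,\ldots,\varphi_k\colon\mathcal H\to\mathbb R$. Suppose that $r\colon\{0,1,\ldots\}\to[0,\infty)$ is nonincreasing and that*

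$$\varphi_l(T_{l,i}x)\le\varphi_i(y)+r(l-i)\|x-y\| \tag{4.1}$$

*for all $x,y\in\mathcal H$ and $0\le i\le l\le k$. If (1.1) holds, then for every $z\in\mathcal H$, with $e_{-1}:=\|x^0-z\|$,*

$$\varphi_k(x^k)\le\varphi_0(z)+\sum_{j=-1}^{k-1}r\Big(\Big\lceil\frac{k-j-1}4\Big\rceil\Big)e_j. \tag{4.2}$$

**Proof.** Put $t_{-1}:=-1$ and $t_0:=0$. For $i\ge0$, put $h_i:=\lceil(k-t_i)/2\rceil$ and $t_{i+1}:=t_i+h_i$. Let $N$ be the first index with $t_N=k$. Define $p_0:=z$ and $p_{i+1}:=T_{t_{i+1},t_i}x^{t_i}$ for $0\le i\le N$, so that $p_{N+1}=x^k$. By (4.1) and Lemma 2,

$$\varphi_{t_{i+1}}(p_{i+1})-\varphi_{t_i}(p_i)\le r(h_i)\|x^{t_i}-p_i\|\le r(h_i)\sum_{j=t_{i-1}}^{t_i-1}e_j.$$

Every $j$ in the last sum satisfies $k-j\le k-t_{i-1}\le2(k-t_i)+1\le4h_i+1$. Summing over $i$ and using the monotonicity of $r$, we obtain (4.2). ∎

**Remark 7.** Estimate (1.2) is the case $r\equiv2$. Indeed, in the setting of Theorem 1 let

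$$\varphi_i(x):=\limsup_{n\to\infty}\|T_{k,i}x-T_{n,i}x\|.$$

These functions are $2$-Lipschitz and $\varphi_l\circ T_{l,i}=\varphi_i$. Hence (4.2) with $z=x^0$ gives

$$\|x^k-x_k^\infty\|\le\|T_{k,0}x^0-x_0^\infty\|+2\sum_{j=0}^{k-1}e_j.$$

By Lemma 2, $\|x_k^\infty-x^\infty\|\le\sum_{j\ge k}e_j$. This proves (1.2) for $i=0$, and a shift of the index proves it for all $i$. The weak version follows with $|\langle y,\cdot\rangle|$, $\|y\|\le1$, in place of the norm in the definition of $\varphi_i$.

Note also that (4.2) for exact orbits and all initial and final steps implies (4.1) with $r(\lceil\cdot/4\rceil)$ in place of $r$. Up to this change, the hypothesis is therefore necessary.

**Example 8.** A uniform rate for exact orbits does not by itself give a convolution estimate. Let $0<q<1$ and let $\tau_i$ be the projection of $\mathbb R$ onto $[-q^i,q^i]$. Define a nonexpansive operator on $\ell^2$ by

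$$T(\xi_0,\xi_1,\ldots):=(0,\tau_1\xi_0,\tau_2\xi_1,\ldots).$$

Then $\|T^kx\|\le q^k/\sqrt{1-q^2}$ for all $x$ and all $k\ge1$. However, if $x^{k+1}=Tx^k+(q^k,0,0,\ldots)$, then coordinate $k$ of $x^{2k+1}$ equals $q^k$. Thus the loss from $q$ to $\sqrt q$ in Theorem 1 does occur for general nonexpansive operators.

Our second theorem covers operators which vary from step to step and for which (4.1) is not available. The moving comparison point in its proof is taken from the analysis of the subgradient method by Zamani and Glineur [19]. We combine it with Hardy's inequality.

**Theorem 9** (Perturbation resilience continued). *Let $\varphi\colon\mathcal H\to[0,\infty)$ be convex, let $\varphi(z)=0$, and let $\lambda,\mu$ be arbitrary positive numbers. Suppose that the mappings $U_t\colon\mathcal H\to\mathcal H$ and $a_t\colon\mathcal H\to[0,\infty)$, $t\ge0$, satisfy*

$$\varphi(x)\le\mu a_t(x),\qquad\|U_tx-u\|^2\le\|x-u\|^2-a_t(x)^2+2\lambda a_t(x)\varphi(u) \tag{4.3}$$

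*for all $x,u\in\mathcal H$. Let $\|y^{t+1}-U_ty^t\|\le\varepsilon_t$ for $t\ge0$, and put $\varepsilon_{-1}:=\|y^0-z\|$. Then for $0<\gamma<1/(4\lambda\mu)$ and all $n\ge0$,*

$$\varphi(y^n)\le\frac\mu{\sqrt{1-4\gamma\lambda\mu}}\sum_{t=-1}^{n-1}\frac{\varepsilon_t}{(n-t)^\gamma}.$$

**Proof.** For $0\le t\le n$, put $v_t:=(n-t+1)^{-\gamma}$ and $b_t:=v_ta_t(y^t)$. For $1\le t\le n$, put $\theta_t:=1-v_{t-1}/v_t\in(0,1)$. Since $(1+x)^{-\gamma}\ge1-\gamma x$, we have $\theta_t\le\gamma/(n-t+1)$.

Define $u_0:=z$ and $u_t:=(1-\theta_t)u_{t-1}+\theta_ty^t$. By this definition and the convexity of $\varphi$,

$$v_t(y^t-u_t)=v_{t-1}(y^t-u_{t-1}),\qquad v_t\varphi(u_t)\le\mu\sum_{j=1}^t\theta_jb_j. \tag{4.4}$$

Let $0\le N\le n$. The Cauchy–Schwarz inequality and (2.3), applied to $b_N,\ldots,b_1$, give

$$\sum_{t=0}^Nb_tv_t\varphi(u_t)\le\mu\gamma\sum_{j=1}^N\frac{b_j}{N-j+1}\sum_{t=j}^Nb_t\le2\mu\gamma\sum_{t=0}^Nb_t^2. \tag{4.5}$$

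Put $W_t:=v_t\|U_ty^t-u_t\|$ and $\eta_t:=v_t\varepsilon_t$ for $t\ge0$, and put $W_{-1}:=0$ and $\eta_{-1}:=v_0\varepsilon_{-1}$. By (4.4), $v_t\|y^t-u_t\|\le W_{t-1}+\eta_{t-1}$. Hence (4.3) implies

$$W_t^2\le(W_{t-1}+\eta_{t-1})^2-b_t^2+2\lambda b_tv_t\varphi(u_t).$$

Summing over $0\le t\le N$ and using (4.5), we obtain

$$W_N^2+(1-4\gamma\lambda\mu)\sum_{t=0}^Nb_t^2\le\sum_{t=-1}^{N-1}(2W_t\eta_t+\eta_t^2). \tag{4.6}$$

Let $D_N:=\sum_{t=-1}^{N-1}\eta_t$ and $D_{-1}:=0$. If $W_t\le D_t$ for all $t<N$, then the right-hand side of (4.6) is at most $D_N^2$, and so $W_N\le D_N$. By induction, the right-hand side is at most $D_N^2$ for every $N\le n$.

In particular, $(1-4\gamma\lambda\mu)b_n^2\le D_n^2$. Since $\varphi(y^n)\le\mu b_n$ and $\eta_t\le(n-t)^{-\gamma}\varepsilon_t$, the theorem follows. ∎

## 5 String averaging projection methods revisited

We can now prove the main result.

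**Theorem 10** (Perturbation resilience). *Let $C_i\subseteq\mathcal H$, $i\in I$, be closed and convex with $C=\bigcap_iC_i\ne\emptyset$. Let the $T_k$ be given by (1.3) with an admissible control. Let $\{x^k\}$ satisfy (1.1) with arbitrary $e_k\ge0$, and put $e_{-1}:=d(x^0,C)$. Then the following hold for every $k\ge0$.*

(i) *Without further assumptions,*

$$\max_{i\in I}d(x^k,C_i)\le3\mu\sum_{j=-1}^{k-1}\frac{e_j}{(k-j)^{1/(5\Lambda)}}.$$

(ii) *If the control is periodic, then*

$$\max_{i\in I}d(x^k,C_i)\le104\,\Lambda\sqrt s\sum_{j=-1}^{k-1}\frac{e_j}{\sqrt{k-j}}.$$

(iii) *If the family is $\kappa$-linearly regular over a set containing the orbit, where $\kappa>1$, then*

$$\max_{i\in I}d(x^k,C_i)\le d(x^k,C)\le q^{-s}\sum_{j=-1}^{k-1}q^{k-j}e_j,\qquad q:=\Big(1-\frac1{\mu^2\kappa^2}\Big)^{1/(2s)}.$$

*If, moreover, the errors are summable, then $x^k\to x^\infty\in C$ and*

$$\|x^k-x^\infty\|\le2q^{-s}\sum_{j=-1}^{k-1}q^{k-j}e_j+\sum_{j=k}^\infty e_j.$$

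**Proof.** Write $k=k_0+ns$ with $0\le k_0<s$. Put $z:=P_Cx^0$ and, for $t\ge0$,

$$y^t:=x^{k_0+ts},\qquad U_t:=T_{k_0+(t+1)s,\,k_0+ts},\qquad\varepsilon_t:=\sum_{j=k_0+ts}^{k_0+(t+1)s-1}e_j.$$

By Lemma 2, $\|y^{t+1}-U_ty^t\|\le\varepsilon_t$ and $\varepsilon_{-1}:=\|y^0-z\|\le\sum_{j=-1}^{k_0-1}e_j$. If $e_j$ occurs in the sum belonging to $t\in\{-1,\ldots,n-1\}$, then

$$k-j\le s(n-t). \tag{5.1}$$

**Step 1.** We prove (i). By Lemma 4(ii) and (iii), condition (4.3) holds with $\varphi=f$ and $a_t(x)=\|Rx\|$, where $R$ is the mapping associated with $U_t$. Theorem 9 with $\gamma=1/(5\Lambda)$, together with (5.1), gives (i) with the constant $\sqrt5\,\mu s^\gamma$. This constant is less than $3\mu$, because $s^\gamma\le s^{1/(5s)}<1.1$.

**Step 2.** We prove (ii). Now all the $U_t$ equal one operator $U$. Let $R$ and $g$ be as in Lemmas 4 and 5, and put $A:=96ms$. For $i\ge0$, let $E_i$ be the sum of those $\varepsilon_t$, $t\ge-1$, for which $2^i\le n-t<2^{i+1}$. Define

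$$z_i:=U^{2^i-1}y^{n+1-2^i}\ \text{ if }2^i\le n+1,\qquad z_i:=z\ \text{ otherwise}.$$

Then $z_0=y^n$, and $\|z_i-z_{i+1}\|\le E_i$ by Lemma 2.

If $2^i\le n+1$, then $z_i$ is the $n$th term of an inexact orbit of $U$ with errors $\varepsilon_t$ for $n-t\ge2^i$ and no errors afterwards. By Lemma 5, Theorem 6 applies to this orbit with $\varphi_l=g$ and $r(h)=A/(h+1)$. Since $g(z)=0$, we obtain, for every $i$,

$$g(z_i)\le G_i:=4A\sum_{l\ge i}2^{-l}E_l.$$

Next, Lemma 4(i) gives, for all $x,y\in\mathcal H$,

$$\|Rx-Ry\|^2\le\|x-y\|^2-\|Ux-Uy\|^2\le2\|x-y\|\big(g(x)+g(y)\big).$$

Therefore $\|Rz_i-Rz_{i+1}\|\le2\sqrt{E_iG_i}$. Put $S:=\sum_i2^{-i/2}E_i$. Interchanging the order of summation, we see that

$$\sum_i2^{i/2}G_i\le\frac{4AS}{1-2^{-1/2}}\le14AS.$$

Since $Rz=0$, the Cauchy–Schwarz inequality yields

$$\|Ry^n\|\le2\sum_i\sqrt{E_iG_i}\le2\sqrt{14A}\,S\le2\sqrt{28A}\sum_{t=-1}^{n-1}\frac{\varepsilon_t}{\sqrt{n-t}}.$$

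As $2\sqrt{28A}\le104\lambda$, statement (ii) follows from Lemma 4(ii) and (5.1).

**Step 3.** We prove (iii). Lemma 4(i) for the pair $(y^t,P_Cy^t)$ and Lemma 4(ii) give

$$d(U_ty^t,C)^2\le d(y^t,C)^2-\mu^{-2}f(y^t)^2\le q^{2s}d(y^t,C)^2.$$

Hence $d(y^n,C)\le\sum_{t=-1}^{n-1}q^{s(n-1-t)}\varepsilon_t$, and the first estimate follows from (5.1).

If the errors are summable, this estimate shows that $d(x^k,C)\to0$. Lemma 2 with $y=P_Cx^k$ gives

$$\|x^l-x^k\|\le2d(x^k,C)+\sum_{j\ge k}e_j\qquad\text{for }l\ge k.$$

Thus $\{x^k\}$ is a Cauchy sequence with limit in $C$, and we let $l\to\infty$. ∎

Part (iii) is the elementary part of the theorem. For $e_k=O(a^k)$ with $0<a<1$, it gives $\|x^k-x^\infty\|=O(\max\{a,q\}^k)$ if $a\ne q$, and $O(kq^k)$ if $a=q$; compare [16]. It also replaces the quantity $2ms/\omega$ in the rate of [1, Theorem 9] by the smaller quantity $m(s-1+1/\omega)$.

**Corollary 11.** *In the setting of Theorem 10, let $\gamma=1/(5\Lambda)$, or let $\gamma=1/2$ if the control is periodic. There is a constant $K$, depending only on $m$, $s$ and $\omega$, with the following properties.*

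(i) *If $e_0\ge e_1\ge\cdots$, then $f(x^k)\le Kk^{-\gamma}\big(d(x^0,C)+\sum_{j=0}^{k-1}e_j\big)$ for $k\ge1$. In particular, all nonincreasing summable errors preserve the rate $O(k^{-\gamma})$.*

(ii) *If $e_k=o(k^{\gamma-1})$, then $f(x^k)\to0$, whether or not the orbit is bounded.*

(iii) *If $e_k\le\varepsilon$ for all $k\ge0$, and the family is $\kappa$-linearly regular over the orbit with $\kappa\ge2$, then $\limsup_kf(x^k)\le K\kappa^{2-2\gamma}\varepsilon$.*

**Proof.** Statement (i) follows from Chebyshev's sum inequality and $\sum_{h=1}^kh^{-\gamma}\le2k^{1-\gamma}$. Statement (ii) follows because the sums $\sum_{j=1}^{k-1}j^{\gamma-1}(k-j)^{-\gamma}$ are bounded in $k$, while each fixed term tends to zero.

For (iii), note that $q^{-s}\le2$ and $1-q\ge1/(2s\mu^2\kappa^2)$. Theorem 10(iii) therefore gives $\limsup_kd(x^k,C)\le4s\mu^2\kappa^2\varepsilon$. Put $h:=\lceil\kappa^2\rceil$ and apply Theorem 10(i) or (ii) to the orbit starting at $x^{k-h}$. This bounds $f(x^k)$ by a constant multiple of $h^{-\gamma}d(x^{k-h},C)+2h^{1-\gamma}\varepsilon$, which proves (iii). ∎

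**Corollary 12** (Superiorization). *Let $x^{k+1}=T_k(x^k-\beta_kv^k)$, where $\beta_k\ge0$ and $v^k\in\mathcal H$ are arbitrary. Then Theorem 10 and Corollary 11 hold with $e_k=\beta_k\|v^k\|$. In particular, if $\{v^k\}$ is bounded and $\beta_k=o(k^{\gamma-1})$, then $f(x^k)\to0$, even when $\sum_k\beta_k=\infty$.*

**Proof.** Since $T_k$ is nonexpansive, (1.1) holds with these $e_k$. ∎

### 5.1 Sharpness for periodic controls

**Example 13.** Let $h\ge2$ be an integer. Let $C_1,C_2\subseteq\mathbb R^2$ be lines through the origin at an angle $\phi$, where $\sin^2\phi=1/h$, and let $u\in C_1$ be a unit vector. Put $x^0:=e_{-1}u$ and $x^{j+1}:=P_{C_1}P_{C_2}x^j+e_ju$. Since $(1-1/h)^{h-1}\ge1/3$,

$$f(x^k)=\frac1{\sqrt h}\sum_{j=-1}^{k-1}\Big(1-\frac1h\Big)^{k-1-j}e_j\ge\frac1{3\sqrt h}\sum_{j=\max\{-1,k-h\}}^{k-1}e_j.$$

The choice $h=\max\{2,k-j\}$ shows that each coefficient in Theorem 10(ii) has the correct order. The choice $h=k+1$ shows that Corollary 11(i) with $\gamma=1/2$ is sharp for every nonincreasing error sequence.

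For constant errors $\varepsilon$, we have $f(x^k)\to\varepsilon/\sin\phi\ge\kappa\varepsilon/2$, where $\kappa=1/\sin(\phi/2)$ is the regularity constant. This matches Corollary 11(iii).

Finally, take the Hilbert sum of these planes for $h=2^i$, $i\ge1$. For $2^i\le j<2^{i+1}$, add the error $j^{-1/2}u$ in the $i$th plane. Then $f(x^k)\ge1/(3\sqrt2)$ whenever $k=2^{i+1}$. Hence $o(k^{-1/2})$ cannot be replaced by $O(k^{-1/2})$ in Corollary 11(ii).

### 5.2 Sharpness for general controls

A dynamic control can carry a vector, with little loss of norm, from a direction in which the constraints are barely violated to one in which they are clearly violated. Transporting a vector along a chain of planes by two alternating families of subspaces is an idea from the construction of divergent products of projections [14]. Here we must also bound the duration of the transport and visit every subspace in each $s$ consecutive steps.

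We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

**Lemma 14.** *There are absolute constants $\Lambda_0,c_1>0$ with the following property. Suppose that $\Lambda\ge\Lambda_0$ and put $\rho:=1-c_1/\Lambda$. Then $\rho\ge3/4$, and there are a finite family of closed subspaces of a Hilbert space, unit vectors $u_j$, a constant $c=c(m,s,\omega)>0$, and a finite control for each $\nu\ge1$, called run $\nu$, such that:*

(i) *every infinite concatenation of runs is admissible;*

(ii) *the number $\ell_\nu$ of operators in run $\nu$ and their product $\Pi_\nu$ satisfy*

$$c4^\nu\le\ell_\nu\le4^\nu/c,\qquad f(u_{\nu+1})\le2^{-\nu}/c,\qquad f(\Pi_\nu u_{\nu+1})\ge c\rho^\nu.$$

*For each fixed $\nu$, statement (ii) also holds for a $(2^\nu/c)$-linearly regular family of subspaces of a finite-dimensional space, with the same index set and the same run.*

**Proof.** We choose integers $p$ and $n$ according to three cases.

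- (A) If $s\omega\ge2^{-13}$, let $p:=\lfloor ms/8\rfloor$ and $n:=1$.
- (B) If $s\omega<2^{-13}$ and $m\ge8$, let $p:=\lfloor m/4\rfloor$ and $n:=1+\lceil\log_2(1/\omega)\rceil$.
- (C) If $s\omega<2^{-13}$ and $m\le7$, let $p:=2$ and let $n$ be as in (B).

In case (A), $\Lambda\lesssim ms$. In cases (B) and (C), $\Lambda^2\le2m^2s/\omega\le2m^2/\omega^2$ and $(128n+1)\omega\le1/2$. Thus, if $\Lambda_0$ is large, then in every case $p\ge2$ and $\Lambda\lesssim p^n$. The small parameters $\eta,\delta>0$ below will be fixed in Step 3.

**Step 1. The subspaces.** Let $E:=\mathbb R^2\times\mathbb R^{n-1}$, with points $(\xi,\zeta)$, where $\xi=(\xi_0,\xi_1)$ and $\zeta=(\zeta_1,\ldots,\zeta_{n-1})$. We use the conventions $\zeta_0:=\xi_0$ and $\zeta_n:=0$. For $1\le l\le n$ and $0\le\sigma<p$, define linear forms and diagonal quadratic forms on $E$ by

$$\psi_{l,\sigma}:=\zeta_{l-1}-\zeta_l-\sigma p^{-l}(\xi_0+\xi_1),\qquad\Phi_l:=4\cdot3^l\big(\zeta_{l-1}^2+\zeta_l^2+4^{1-l}\|\xi\|^2\big).$$

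Then $3^l\psi_{l,\sigma}^2\le\Phi_l$ and $\sum_l\Phi_l\lesssim\|\xi\|^2+\sum_{l=1}^{n-1}3^l\zeta_l^2$.

Put $L(\xi,\zeta):=(\xi,\zeta/\eta)$. Define vectors $a_{l,\sigma}\in E$ and nonnegative diagonal matrices $D_l$ by

$$\langle a_{l,\sigma},v\rangle=3^{l/2}\psi_{l,\sigma}(Lv),\qquad\|D_lv\|^2=\Phi_l(Lv).$$

Since $|\langle a_{l,\sigma},v\rangle|\le\|D_lv\|$, there are unit vectors $b_{l,\sigma}\in E\times\mathbb R$ such that $\langle a_{l,\sigma},v\rangle=\langle b_{l,\sigma},(D_lv,0)\rangle$ for all $v\in E$.

Let $V$ have the orthonormal basis consisting of $u_j$ and $u_{j,l}$, where $j\ge0$ and $1\le l<n$. Identify the *block*

$$V_j:=\operatorname{span}(u_j,u_{j+1},u_{j,1},\ldots,u_{j,n-1})$$

with $E$, and let $v_j\in E$ denote the projection of $v\in V$ onto $V_j$. Distinct blocks of equal parity are orthogonal.

Let $W:=\ell^2(E\times\mathbb R)$, $\mathcal H:=V\oplus W$ and $\delta_j:=2^{-j}\delta$. Define $X_l\colon V\to W$ by $(X_lv)_j:=\delta_j(D_lv_j,0)$. For $0\le t\le p$ and $\pi\in\{0,1\}$, put

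$$G_{l,t}:=\{(v,w):w=\tfrac tpX_lv\},$$

$$Z_{l,\sigma,\pi}:=\{(v,w):\langle b_{l,\sigma},w_j\rangle=\delta_j\langle a_{l,\sigma},v_j\rangle\text{ for all }j\equiv\pi\ (\mathrm{mod}\ 2)\}.$$

Then $G_{l,0}=V$ and $G_{l,p}\subseteq Z_{l,\sigma,\pi}$. The normals defining $Z=Z_{l,\sigma,\pi}$ are mutually orthogonal. Hence, with $a=a_{l,\sigma}$, the operator $P_VP_Z$ acts on each $V_j$ with $j\equiv\pi$ as

$$\mathrm{Id}-\frac{\delta_j^2\,aa^{\mathsf T}}{1+\delta_j^2\|a\|^2}, \tag{5.2}$$

and it fixes the remaining basis vectors of $V$. Also, for $v\in V$,

$$d(v,Z)^2=\sum_{j\equiv\pi}\frac{\delta_j^2\langle a,v_j\rangle^2}{1+\delta_j^2\|a\|^2}. \tag{5.3}$$

**Step 2. The windows.** For each $(l,\sigma,\pi)$ we construct a *window* of $s$ operators, in such a way that all infinite concatenations of windows are admissible. The product of this window will leave each $V_j$ with $j\equiv\pi$ invariant and have the remaining basis vectors of $V$ as eigenvectors. On $V_j$, where $j\equiv\pi$ and $j\ge1$, it will equal

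$$\mathrm{Id}-\alpha\delta_j^2\big(a_{l,\sigma}a_{l,\sigma}^{\mathsf T}+LQL\big)+O(\delta_j^4), \tag{5.4}$$

uniformly in $j$ for fixed $\eta$. Here $\alpha>0$, and $Q$ is a positive definite diagonal form, which we identify with its matrix. Both depend only on $m,s,\omega$, and

$$Q(\xi,\zeta)\lesssim\Lambda^{-2}\Big(\|\xi\|^2+\sum_{l=1}^{n-1}3^l\zeta_l^2\Big). \tag{5.5}$$

We need two observations. First, let $\Phi$ be a diagonal form on $E$ in which $\xi_0^2$ and $\xi_1^2$ have coefficients $d_0$ and $d_1$. For $v\in V_j$ with $j\ge1$, the overlap with the two neighbouring blocks gives

$$\sum_i\delta_i^2\Phi(Lv_i)=\delta_j^2\widehat\Phi(Lv),\qquad\widehat\Phi:=\Phi+4d_1\xi_0^2+\tfrac14d_0\xi_1^2.$$

Second, let *tour $l$* be the string which visits $G_{l,1},\ldots,G_{l,p}$, then all $2p$ subspaces $Z_{l,\sigma,\pi}$, and then $G_{l,p-1},\ldots,G_{l,0}$. Its length is $4p$, and its middle part does not move the point.

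Let $u$ be a basis vector of $V$ and put $\tau:=\|X_lu\|$. Since $X_l^*X_l$ is diagonal, $P_{G_{l,t}}$ acts on $\operatorname{span}(u,X_lu)$ as the projection onto the line of slope $t\tau/p$. The tour therefore multiplies $u$ by a product of $2p$ cosines of angles $\tau/p+O(\tau^3)$, that is, by $1-\tau^2/p+O(\tau^4)$.

In cases (A) and (B), the family consists of all the $G_{l,t}$ and all the $Z_{l,\sigma,\pi}$. Below, $Z$ denotes the subspace $Z_{l,\sigma,\pi}$ of the window being defined.

*Case (A).* Write down tour $1$, then $2p$ copies of the pair $(Z,V)$, and then copies of $V$ until the length is $ms$. Cut this word into $s$ strings of length $m$, and use them one after another with weight $1$. Then (5.4) holds with $\alpha=2p$ and $Q=\widehat\Phi_1/(2p^2)$.

*Case (B).* Consider the string made of $p$ copies of $(Z,V)$. The first operator gives weight $\omega$ to each of the $n$ tours and weight $1-n\omega$ to this string. The other $s-1$ operators use this string alone. Then (5.4) holds with

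$$\alpha=p(s-n\omega),\qquad Q=\frac\omega{p\alpha}\sum_l\widehat\Phi_l.$$

*Case (C).* Split $\mathcal H$ into five orthogonal parts: $W$, the spans of the $u_j$ with $j$ even and with $j$ odd, and the spans of the $u_{j,l}$ with $l$ even and with $l$ odd. Let $S$ range over the $32$ choices of a sign on each part. The family consists of $V$ and the $128n$ subspaces $SZ_{l,\sigma,\pi}$, and all strings have length one.

Let $Z'$ be the image of $Z$ under $(v,w)\mapsto(v,-w)$. On $V$ we have $\frac12(P_Z+P_{Z'})=P_VP_Z$. In each block, $a_{l,\sigma}$ has at most one nonzero coordinate in each part. Consequently, on $V$ the average of the $32$ projections $P_{SZ}=SP_ZS$ is the diagonal part of $P_VP_Z$.

The first operator gives weight $\omega$ to every member of the family and divides the remaining weight equally between $Z$ and $Z'$. The other operators equal $\frac12(P_Z+P_{Z'})$. Then (5.4) holds with

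$$\alpha=s-(128n+1)\omega,\qquad Q=\frac{32\omega}\alpha\widehat\Phi,$$

where $\Phi$ is the diagonal part of $\sum_{l,\sigma}3^l\psi_{l,\sigma}^2$. This form is positive definite and is at most $2\sum_l\Phi_l$.

In each case, (5.5) follows from the bounds on $\Lambda$ noted at the start of the proof. Each member of the family occurs at some position which is the same in all windows. Hence every infinite concatenation of windows is admissible.

**Step 3. Transport across one block.** Fix $j\ge1$ and let $\pi\equiv j$. Let $\theta=\sum_{l=1}^n\sigma_lp^{-l}$, where $0\le\sigma_l<p$. Concatenate $2^l3^{n-l}$ copies of the window $(l,\sigma_l,\pi)$ for $l=1,\ldots,n$. By (5.4), the product acts on $V_j$ as

$$\mathrm{Id}-3^n\alpha\delta_j^2LH_\theta L+O(\delta_j^4),\qquad H_\theta:=\sum_{l=1}^n2^l\psi_{l,\sigma_l}^2+\Big(\sum_{l=1}^n(2/3)^l\Big)Q.$$

The *stage* $\theta$ consists of $\lceil(3^n\alpha\delta_j^2)^{-1}\rceil$ repetitions of this concatenation. As $\delta\to0$, its product on $V_j$ tends to $\exp(-LH_\theta L)$, uniformly in $j$.

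Let $\Sigma_\theta(\xi):=\min_\zeta H_\theta(\xi,\zeta)$ be the Schur complement. As $\eta\to0$, we have $(LH_\theta L)^{-1}\to\Sigma_\theta^{-1}\oplus0$. The function $t\mapsto\exp(-1/t)$, extended by $0$ at $t=0$, is continuous on $[0,\infty)$. Therefore

$$\exp(-LH_\theta L)\to\exp(-\Sigma_\theta)\oplus0\qquad\text{as }\eta\to0.$$

We now estimate $\Sigma_\theta$. Put $h_\theta:=(1-\theta,-\theta)$ and $\chi:=(1-2^{-n})^{-1}\in(1,2]$. We have $\sum_l\psi_{l,\sigma_l}=\langle h_\theta,\xi\rangle$, so the Cauchy–Schwarz inequality gives

$$\sum_l2^l\psi_{l,\sigma_l}^2\ge\chi\langle h_\theta,\xi\rangle^2.$$

Equality holds at

$$\zeta_l=\sum_{i=l+1}^n\big(\chi2^{-i}\langle h_\theta,\xi\rangle+\sigma_ip^{-i}(\xi_0+\xi_1)\big).$$

At this point $|\zeta_l|\le4\cdot2^{-l}\|\xi\|$, and hence $Q\lesssim\Lambda^{-2}\|\xi\|^2$ by (5.5). It follows that $\|\Sigma_\theta-\chi h_\theta h_\theta^{\mathsf T}\|\lesssim\Lambda^{-2}$. The mapping $Y\mapsto\exp(-Y)$ is $1$-Lipschitz on positive semidefinite matrices, so

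$$\|\exp(-\Sigma_\theta)-F_\theta\|\lesssim\Lambda^{-2},\qquad F_\theta:=\exp(-\chi h_\theta h_\theta^{\mathsf T}). \tag{5.6}$$

The matrix $F_\theta$ fixes $(\theta,1-\theta)$ and multiplies the normal direction by a positive factor not exceeding $\exp(-1/2)<2/3$.

Since $\Lambda\lesssim p^n$, we can choose $0=\theta_0<\theta_1<\cdots<\theta_{N+1}=1$ in $p^{-n}\mathbb Z$ with $N\lesssim\Lambda$, such that consecutive vectors $(\theta_i,1-\theta_i)$ form angles at most $\phi$, where $\phi\lesssim1/\Lambda$.

Let $A_i$ and $B_i$ be the components of $F_{\theta_i}\cdots F_{\theta_1}(0,1)$ along and normal to $(\theta_i,1-\theta_i)$. Then $A_0=1$, $B_0=0$ and

$$|B_i|\le\tfrac23(|B_{i-1}|+\phi),\qquad A_i\ge A_{i-1}-\tfrac12\phi^2-\phi|B_{i-1}|.$$

Thus $|B_i|\le2\phi$ and $A_i\ge1-3i\phi^2$. One more step of the same estimate shows that the first coordinate of $F_{\theta_N}\cdots F_{\theta_1}(0,1)$ is at least $1-3(N+1)\phi^2=1-O(1/\Lambda)$. By (5.6), replacing each $F_{\theta_i}$ by the contraction $\exp(-\Sigma_{\theta_i})$ changes this coordinate by $O(N/\Lambda^2)=O(1/\Lambda)$. The implied constants here are absolute.

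Let *epoch $j$* consist of the stages $\theta_1,\ldots,\theta_N$, and let $Y_j$ be its product. Choose first $\eta$ and then $\delta$ sufficiently small. For an absolute constant $c_1$, we obtain

$$\langle Y_ju_{j+1},u_j\rangle\ge\rho=1-c_1/\Lambda\qquad\text{for all }j\ge1. \tag{5.7}$$

We take $\Lambda_0\ge4c_1$. The length of epoch $j$ lies between two positive multiples of $4^j$, with factors independent of $j$.

**Step 4. The runs.** Run $\nu$ consists of the epochs $\nu,\nu-1,\ldots,1$. This gives (i) and the bounds on $\ell_\nu$. Moreover,

$$f(u_{\nu+1})\le\max_l\|X_lu_{\nu+1}\|=O(2^{-\nu}).$$

Let $V^j$ be the closed span of the blocks $V_i$ with $i\ge j$. By Step 2, $Y_j$ leaves both $V_j$ and $V^j\ominus V_j$ invariant. The projection onto $V_j$ of any vector in $V^{j+1}$ is a multiple of $u_{j+1}$. By (5.7) and induction, $v:=\Pi_\nu u_{\nu+1}$ belongs to $V^1$ and satisfies $\langle v,u_1\rangle\ge\rho^\nu$.

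Hence $|\langle a_{1,1},v_0\rangle|\ge\sqrt3\,\rho^\nu/p$. Formula (5.3) for $Z_{1,1,0}$ now gives $f(v)\ge c\rho^\nu$, provided $c$ is small enough. This proves (ii).

For the final assertion, carry out the construction using only the blocks $j\le\nu+1$. The calculations for run $\nu$ are unchanged. The vectors $a_{l,\sigma}$ span $E$, because the forms $\psi_{l,0}$ and $\psi_{1,1}$ vanish simultaneously only at $0$. So (5.3) bounds $\|v\|$ by a constant multiple of $2^\nu f(v)$ for $v\in V$. Since $V$ belongs to the family, we also have $\|w\|\le f(v,w)$ and $f(v)\le2f(v,w)$. After decreasing $c$, the family is $(2^\nu/c)$-linearly regular. ∎

**Theorem 15** (Sharpness). *There are absolute constants $\Lambda_0,c_0>0$ such that the following hold for all $m,s,\omega$ with $\Lambda\ge\Lambda_0$, where $\gamma:=c_0/\Lambda$. In each statement the sets are closed linear subspaces and the control is admissible.*

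(i) *There is an inexact orbit with $x^0=0$, $e_k\le(k+1)^{\gamma-1}$ and $\limsup_kf(x^k)=\infty$.*

(ii) *There is $c'=c'(m,s,\omega)>0$ such that, for arbitrarily large $\kappa$, some $\kappa$-linearly regular family in a finite-dimensional space has, for each $\varepsilon>0$, an inexact orbit with $e_k\le\varepsilon$ and*

$$\limsup_kf(x^k)\ge c'\kappa^{2-2\gamma}\varepsilon.$$

(iii) *There is an exact orbit with $\limsup_kk^\gamma f(x^k)=\infty$.*

*Consequently, the exponent $1/(5\Lambda)$ cannot be replaced by $c_0/\Lambda$ in Theorem 10(i) or in any part of Corollary 11.*

**Proof.** We use Lemma 14 and put $c_0:=2c_1$. Then $\gamma\le1/2$ and $\rho=1-\gamma/2\ge\exp(-\gamma)$, so that $4^\gamma\rho>1$.

Let $p^0=u_{\nu+1},p^1,\ldots,p^{\ell_\nu}$ be the exact orbit along run $\nu$. These vectors have norm at most $1$. Start the run at an arbitrary point $x$ and add the error $\pm\varepsilon p^i$ after its $i$th operator, with the same sign throughout. By linearity, the run ends at $\Pi_\nu x\pm\varepsilon\ell_\nu\Pi_\nu u_{\nu+1}$. Since $f$ is a seminorm, for one of the two signs the value of $f$ at this point is at least

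$$\varepsilon\ell_\nu f(\Pi_\nu u_{\nu+1})\ge c^2\varepsilon(4\rho)^\nu. \tag{5.8}$$

To prove (i), concatenate the runs $1,2,3,\ldots$. Run $\nu$ ends at a step $k_\nu\le2\cdot4^\nu/c$. During this run, use the errors just described with $\varepsilon=k_\nu^{\gamma-1}$. By (5.8), $f(x^{k_\nu})$ is at least a positive constant times $(4^\gamma\rho)^\nu$, which tends to infinity.

To prove (ii), use the finite-dimensional family with $\kappa=2^\nu/c$, and repeat run $\nu$ indefinitely, choosing the sign anew in each repetition. The assertion follows from (5.8), since $(4\rho)^\nu\ge4^{(1-\gamma)\nu}=(c\kappa)^{2-2\gamma}$.

To prove (iii), concatenate runs $\nu_1<\nu_2<\cdots$, chosen inductively. Suppose that $k$ operators precede run $\nu$. Since $\|T_ju-u\|\le mf(u)$ for all $u$ and $j$, nonexpansivity gives

$$\|T_{k,0}u_{\nu+1}-u_{\nu+1}\|\le km2^{-\nu}/c.$$

As $\rho\ge3/4$, we may choose $\nu$ so large that this is at most $c\rho^\nu/2$. At the step $k':=k+\ell_\nu$ we then have

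$$(k')^\gamma f(T_{k',0}u_{\nu+1})\ge\tfrac12c^{1+\gamma}(4^\gamma\rho)^\nu.$$

Thus the continuous seminorms $x\mapsto k^\gamma f(T_{k,0}x)$ are not uniformly bounded on the unit ball. The uniform boundedness principle provides the required starting point. ∎
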